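# On the nonexistence of the extremum in minimum norm problems with linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The problem of minimizing a norm under $m$ independent continuous linear equality constraints is studied. In the classical complex space $L^1/H^1_0$, and in its real form, every system of $m\ge 2$ constraints has a right-hand side for which the minimum is not attained. If a real Banach space has a countable total set of functionals and contains $L^1$, then for some equivalent norm the solvable right-hand sides of every system lie on countably many lines. If it contains $c_0$ instead, then $m$ lines suffice, and this number is optimal.*

**Keywords.** existence of the solution, sublinear function, proximinal subspace, norm attaining functional.

**Mathematics Subject Classification (2020):** 49J27 · 41A50 · 46B03 · 46B20

## 1 Introduction

Second order conditions for a constrained extremum are often derived from the auxiliary problem
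$$\max_i(\varphi_i(x)+a_i)\to\inf,\qquad x\in T,\quad \Lambda x+y=0,$$
where the $\varphi_i$ are sublinear, $T$ is a closed convex cone and $\Lambda:X\to Y$ is a surjective operator. In [12] such conditions are obtained under the assumption that this problem has a solution for all $a$ and $y$, and a separate section is devoted to the assumption. In a reflexive space it follows from coercivity and feasibility ([12], Lemma 3.2).

The spaces of optimal control are often nonreflexive. It is therefore natural to ask whether, for a given coercive objective, the assumption holds for at least some operators $\Lambda$. We take the simplest case, in which $T=X$ and the objective is an equivalent norm. The assumption then says that $\operatorname{Ker}\Lambda$ is proximinal. For $\dim Y=1$ such operators always exist. For $\dim Y=2$ their existence is a problem of Singer ([13], Problem 2.1).

Read [10] solved Singer's problem negatively by constructing a special norm on $c_0$. Rmoutil [11] showed that its norm attaining functionals contain no two-dimensional subspace, answering a question of Godefroy [5]. Kadets, López, Martín and Werner [7] extended this to spaces that contain $c_0$ and have a countable norming set. Martín [9] constructed a space whose norm attaining functionals meet each two-dimensional subspace in at most two lines. All the examples known to us are specially constructed norms on spaces containing $c_0$.

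In this work it is shown that neither a special norm nor $c_0$ is needed. The predual $L^1/H^1_0$ of $H^\infty$, with its usual norm, answers the questions of Singer and Godefroy negatively for complex scalars. Its real form does so for real scalars (Theorem 3.1).

We then consider real spaces with a countable total set of functionals. If such a space contains $L^1$, it has an equivalent norm for which the solvable right-hand sides of any finite system of constraints lie on countably many lines (Theorem 5.1). If it contains $c_0$, we obtain the optimal bound of $m$ lines for $m$ constraints. When that space is also separable, the norm attaining functionals, taken one from each line, are linearly independent (Theorem 5.2). The result of [9] gives such independence for three functionals.

Finally, we construct a space with the point of continuity property, hence containing neither $c_0$ nor $L^1$, which has no proximinal subspace of finite codimension $m\ge3$ (Theorem 6.1).

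The renorming scheme of Sections 4 and 5, in which a term $\|Rx\|$ is added to a norm with few norm attaining functionals, comes from [10] and [7]; see also [9]. The smoothing term in Lemma 4.2 goes back to [2]. The method of [7] requires the linear span of the norm attaining functionals to be small. Theorems 3.1 and 5.1 use instead the fact that uncountably many sets of positive measure must overlap.

## 2 Solvable right-hand sides and norm attaining functionals

Let $X$ be an infinite-dimensional Banach space, real unless stated otherwise. A *line* is a one-dimensional subspace. Vectors are *pairwise independent* if they are nonzero and lie on different lines. A set of functionals is *total* if it separates points. We say that $X$ *contains* $E$ if a closed subspace of $X$ is isomorphic to $E$. Countable sets may be finite or empty.

Let $\varphi$ be an equivalent norm on $X$. For $x\ne0$ put
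$$\partial\varphi(x)=\{f\in X^*: f\le\varphi \text{ on } X,\ f(x)=\varphi(x)\}.$$
Let $NA(\varphi)$ be the set of functionals whose modulus attains its supremum on the unit ball of $\varphi$. These are the multiples of the elements of the sets $\partial\varphi(x)$.

For a continuous linear surjection $\Lambda$ of $X$ onto a Banach space $Y$, consider the problem
$$\varphi(x)\to\inf,\qquad \Lambda x+y=0. \tag{2.1}$$
Let $D(\varphi,\Lambda)$ be the set of $y$ for which it has a solution. This set is closed under multiplication by scalars. It equals $Y$ exactly when $\operatorname{Ker}\Lambda$ is proximinal for $\varphi$. Parts (a) and (b) of the next lemma are standard.

**Lemma 2.1** *(a) If $x$ solves (2.1) and $y\neq0$, then $\partial\varphi(x)\cap\operatorname{Im}\Lambda^*\ne\emptyset$.*

*(b) If $Y$ is reflexive and $D(\varphi,\Lambda)=Y$, then $\operatorname{Im}\Lambda^*\subset NA(\varphi)$. This also holds for complex scalars.*

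*(c) For every $\varphi$ and $m\ge1$ there is a surjective $\Lambda:X\to\mathbb R^m$ such that $D(\varphi,\Lambda)$ contains at least $m$ lines.*

**Proof.** (a) The number $\varphi(x)$ is the $\varphi$-distance from $x$ to $\operatorname{Ker}\Lambda$. By the Hahn–Banach theorem some $f\in\partial\varphi(x)$ lies in $(\operatorname{Ker}\Lambda)^\perp=\operatorname{Im}\Lambda^*$.

(b) The image of the closed unit ball of $\varphi$ is the closed unit ball of the quotient norm on $Y$. It is weakly compact, so every $\Lambda^*y^*$ attains its norm.

(c) By the Bishop–Phelps theorem [1], $NA(\varphi)$ is dense in $X^*$. Hence we can choose inductively $x_j$ with $\varphi(x_j)=1$ and $f_j\in\partial\varphi(x_j)$ such that
$$f_j\notin\operatorname{span}\{f_i:i<j\},\qquad |f_j(x_i)|<1\quad(i<j).$$
Put $\Lambda=(f_1,\dots,f_m)$. Since $f_j\le\varphi$, the point $x_j$ solves (2.1) for $y=-\Lambda x_j\neq0$. If $\Lambda x_j=c\Lambda x_i$ with $i<j$, then $|c|=|f_i(x_j)|\le1$ and $1=cf_j(x_i)$, which is impossible. ∎

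**Lemma 2.2** *Let $(A_\gamma)$ be an uncountable indexed family of sets of positive measure in a probability space. For each $k$ there are $k$ distinct indices whose sets have an intersection of positive measure.*

**Proof.** For some $\delta>0$, infinitely many indices have sets of measure at least $\delta$. Take $n>k/\delta$ of them. The sum of their indicators has integral greater than $k$, so it exceeds $k$ on a set of positive measure. This set is covered by finitely many intersections of $k$ sets. ∎

## 3 On the nonexistence of the solution in $L^1/H^1_0$

In this section $L^1$ is the complex space on the unit circle with normalized Lebesgue measure, and
$$H^1_0=\{u\in L^1:\hat u(k)=0\text{ for }k\le0\}.$$
Put $X_{\mathbb C}=L^1/H^1_0$, with the quotient norm. We use three classical facts (see [4], Chapters II and IV).

- The dual of $X_{\mathbb C}$ is isometrically $H^\infty$, under the pairing $\int uf$.
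- A measure whose Fourier coefficients vanish for $k\le0$ has a density in $H^1_0$ (F. and M. Riesz).
- A nonzero function in $H^\infty$ cannot vanish on a subset of the circle of positive measure.

The map $u^\sharp(\zeta)=\overline{u(\bar\zeta)}$ conjugates the Fourier coefficients. It induces a conjugate-linear isometric involution of $X_{\mathbb C}$. Its fixed space $X_{\mathbb R}$, with the induced norm, is the real form of $X_{\mathbb C}$.

Every continuous real functional on $X_{\mathbb R}$ extends complex-linearly to $X_{\mathbb C}=X_{\mathbb R}\oplus iX_{\mathbb R}$. It is therefore given by some $f\in H^\infty$ with real Taylor coefficients. For such $f$ we have
$$\int\tfrac12(u+u^\sharp)f=\operatorname{Re}\int uf,$$
so its norm on $X_{\mathbb R}$ is also $\|f\|_\infty$.

**Theorem 3.1** *If $f,g\in H^\infty$ are linearly independent over $\mathbb C$, then $f+tg$ attains its norm on $X_{\mathbb C}$ for only countably many real $t$.*

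*Consequently, let $X$ be $X_{\mathbb C}$ with complex scalars or $X_{\mathbb R}$ with real scalars, and let $\varphi$ be its usual norm. Then $NA(\varphi)$ contains no two-dimensional subspace. For every surjection $\Lambda$ onto a reflexive space $Y$ with $\dim Y\ge2$, problem (2.1) has no solution for some $y$. In particular, $X$ has no proximinal subspace of finite codimension $m\geq2$.*

**Proof.** We first recall why each coset $u+H^1_0$ has an element of least norm. Let $h_n\in H^1_0$ be a minimizing sequence for $\|u+h\|_1$. Regarded as measures, a subsequence of the $h_n$ converges weakly$^*$. By the theorem of F. and M. Riesz the limit is some $h\in H^1_0$, and $\|u+h\|_1\le\lim\|u+h_n\|_1$.

So if $F\in H^\infty$ attains its norm on $X_{\mathbb C}$, there is $u\in L^1$ with $\|u\|_1=1$ and $|\int uF|=\|F\|_\infty$. Then $|F|=\|F\|_\infty$ almost everywhere on $\{u\neq0\}$. Thus $|F|$ is constant on a set of positive measure.

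Suppose that $f+tg$ attains its norm for uncountably many real $t$. By Lemma 2.2 there are distinct $t_1,t_2,t_3$ and a set $A$ of positive measure on which the three functions
$$|f+t_ig|^2=|f|^2+2t_i\operatorname{Re}(g\bar f)+t_i^2|g|^2$$
are constant. The Vandermonde matrix is invertible, so $|f|$, $|g|$ and $\operatorname{Re}(g\bar f)$ are constant on $A$. The constant value of $|f|$ is nonzero because $f\neq0$.

Hence $g/f$ has constant modulus and constant real part on $A$, and takes at most two values there. For one of them, $c$, the function $g-cf\in H^\infty$ vanishes on a set of positive measure. Therefore $g=cf$, a contradiction.

Functions with real Taylor coefficients that are independent over $\mathbb R$ are independent over $\mathbb C$. Attainment of the norm on $X_{\mathbb R}$ implies attainment on $X_{\mathbb C}$. So in both cases $NA(\varphi)$ contains no two-dimensional subspace. The remaining assertions follow from Lemma 2.1(b). ∎

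Some restriction on $Y$ is necessary, since (2.1) is always solvable when $\operatorname{Ker}\Lambda$ is finite-dimensional.

## 4 Two auxiliary norms

In this section and the next, $X$ is a real space with a countable total set of functionals. Let $W\subset X^*$ be the closed linear span of this set. It is separable and infinite-dimensional.

Choose a sequence $(u_n)$ in the unit ball of $X$ that separates the points of $W$ and repeats each of its terms infinitely often. If $X$ is separable, choose it dense in the unit ball. Then
$$f\in W,\quad f(u_n)\to0\quad\Longrightarrow\quad f=0. \tag{4.1}$$

**Lemma 4.1** *There is a continuous strictly convex norm $\psi$ on $X$, Gâteaux differentiable away from zero, such that:*

*(a) $K=\{\psi'(x):x\ne0\}$ is a relatively compact subset of $W$;*

*(b) if $x_1,\dots,x_k$ are pairwise independent, then $\psi'(x_1),\dots,\psi'(x_k)$ are linearly independent.*

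**Proof.** Finite-dimensional subspaces are nowhere dense in $W$, so there is a linearly independent sequence $(h_n)$ dense in its unit ball. Every tail of this sequence is also dense. Let $d_n\in(0,1]$ be the distance from $h_n$ to $\operatorname{span}\{h_j:j<n\}$. Put $r_1=1/2$ and $r_{n+1}=r_nd_n/(2n)$. Then
$$\sum_{j>n}r_j\le r_nd_n/n. \tag{4.2}$$

The operator $Rx=(r_n^{1/3}h_n(x))_n$ from $X$ to $\ell_3$ is injective and compact. The norm $\psi(x)=\|Rx\|_3$ is strictly convex, and for $x\ne0$
$$\psi'(x)=\psi(x)^{-2}\sum_n r_n|h_n(x)|h_n(x)\,h_n\in W.$$
These derivatives lie in the image of the unit ball under the compact operator $R^*$. This gives (a).

Let $\sum_i a_i\psi'(x_i)=0$. Define on $W$ the function
$$\theta(h)=\sum_i a_i\psi(x_i)^{-2}|h(x_i)|h(x_i).$$
It is continuous and positively homogeneous of degree 2, and its modulus is bounded by some $M$ on the unit ball. We have $\sum_n r_n\theta(h_n)h_n=0$. Taking the distance to $\operatorname{span}\{h_j:j<n\}$ gives
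$$r_n|\theta(h_n)|d_n\le M\sum_{j>n}r_j.$$
By (4.2), $\theta(h_n)\to0$. Since all tails of $(h_n)$ are dense in the ball, $\theta=0$ on $W$.

Fix $i$. Since $W$ is total, the hyperplanes $\{h\in W:h(x_l)=0\}$ are distinct. So there is $h\in W$ with $h(x_i)=0$ and $h(x_l)\ne0$ for $l\ne i$. Take $h'\in W$ with $h'(x_i)=1$. In the identity $\theta(h+th')=0$, the terms with $l\ne i$ are polynomials in $t$ near zero. The remaining term is $a_i\psi(x_i)^{-2}t|t|$. Hence $a_i=0$. ∎

**Lemma 4.2** *Let $E$ be a Banach space and $J:E\to X$ a continuous linear operator with $\|Jz\|\ge10\|z\|$. There is an equivalent norm $\varphi_0$ on $X$ with the following property. For every $x\ne0$ and $g\in\partial\varphi_0(x)$ there is $z\in E$ such that $F=J^*g$ satisfies*
$$\|F+h\|-\|F\|\ge h(z)-\tfrac12\|h\|\qquad\text{for all }h\in E^*. \tag{4.3}$$
*If $X$ is separable, $\varphi_0$ is Gâteaux differentiable away from zero.*

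**Proof.** On $X^*$ put
$$|g|=\Big(\sum_n2^{-n}g(u_n)^2\Big)^{1/2},\qquad N(g)=\|g\|+|g|+\|J^*g\|.$$
The norm $N$ is equivalent to the original one and weakly$^*$ lower semicontinuous. It is therefore dual to an equivalent norm $\varphi_0$ on $X$. If $X$ is separable, $|\cdot|$ is an inner product norm. Then $N$ is strictly convex and $\varphi_0$ is Gâteaux differentiable away from zero.

Let $g\in\partial\varphi_0(x)$. We may assume that $\varphi_0(x)=1$, so that $g(x)=N(g)=1$. For every $v\in X^*$,
$$v(x)\le N(g+v)-N(g)\le2\|v\|+\|F+J^*v\|-\|F\|. \tag{4.4}$$
Taking $v$ with $J^*v=0$, we find that $\operatorname{dist}(x,JE)\le2$. Choose $z\in E$ with $\|x-Jz\|\le3$.

Given $h\in E^*$, the Hahn–Banach theorem provides $v$ with $J^*v=h$ and $\|v\|\le\|h\|/10$. By (4.4),
$$h(z)=v(Jz)\le v(x)+3\|v\|\le5\|v\|+\|F+h\|-\|F\|,$$
which gives (4.3). ∎

We shall use the equivalent norm $\varphi=\varphi_0+\psi$. It is strictly convex, and
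$$\partial\varphi(x)=\partial\varphi_0(x)+\psi'(x),\qquad x\ne0. \tag{4.5}$$
If $X$ is separable, $\varphi$ is Gâteaux differentiable away from zero. In that case pairwise independent elements of $NA(\varphi)$ attain their norms at pairwise independent points.

## 5 On spaces containing $L^1$ or $c_0$

**Theorem 5.1** *Let the real Banach space $X$ have a countable total set of functionals and contain $L^1[0,1]$. There is an equivalent strictly convex norm $\varphi$ such that, for every finite-dimensional subspace $V\subset X^*$, the points $x\ne0$ with $\partial\varphi(x)\cap V\ne\emptyset$ lie on countably many lines. Moreover:*

*(a) for every $m$ and every surjective $\Lambda:X\to\mathbb R^m$, the set $D(\varphi,\Lambda)$ contains only countably many lines;*

*(b) $NA(\varphi)$ contains no two-dimensional subspace;*

*(c) if $X$ is separable, $NA(\varphi)\cap V$ contains only countably many lines for each finite-dimensional $V$.*

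**Proof.** Let $P$ be the uniform product measure on $\{-1,1\}^{\mathbb N}$, and let $E=L^1(P)$, which is isometric to $L^1[0,1]$. Choose an embedding $J_0:E\to X$ with $\|J_0z\|\ge11\|z\|$.

Let $\tau_j$ change the sign of the $j$-th coordinate $\omega_j$. For $G\in L^1(P)$ we have $\|G\circ\tau_j-G\|_1\to0$, by approximation with functions of finitely many coordinates. The convergence is uniform on relatively compact sets. Hence there are $j_1<j_2<\dots$ such that
$$\|G\circ\tau_{j_n}-G\|_1\le4^{-n}\qquad\text{for }G\in J_0^*K. \tag{5.1}$$
Put
$$Jz=J_0z+\sum_n2^{-n}\Big(\int z\,\omega_{j_n}\,dP\Big)u_n.$$
Then $\|Jz\|\ge10\|z\|$. Take $\varphi_0$ from Lemma 4.2 and put $\varphi=\varphi_0+\psi$.

*Step 1. If $f\in\operatorname{span}K$ and $J^*f$ is constant on a set $A$ of positive measure, then $f=0$.*

With $G=J_0^*f$ we have $J^*f=G+\sum_n2^{-n}f(u_n)\omega_{j_n}$. So on $A_n=A\cap\tau_{j_n}A$,
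$$|G\circ\tau_{j_n}-G|=2^{1-n}|f(u_n)|.$$
By (5.1), $2^{1-n}|f(u_n)|P(A_n)=O(4^{-n})$. The convergence noted above, applied to the indicator of $A$, gives $P(A_n)\to P(A)>0$. Thus $f(u_n)\to0$, and $f=0$ by (4.1).

*Step 2. If $x\neq0$ and $g\in\partial\varphi_0(x)$, then $F=J^*g$ is constant on a set of positive measure.*

Otherwise $c=\|F\|_\infty>0$ and $|F|<c$ almost everywhere. For $0<\delta<c$ let $F+h$ be the truncation of $F$ at the levels $\pm(c-\delta)$. Then $\|h\|_\infty=\delta$ and $\|F+h\|_\infty=c-\delta$, and $h$ vanishes outside $B_\delta=\{|F|>c-\delta\}$. Inequality (4.3) gives
$$\int_{B_\delta}|z|\,dP\ge\tfrac12,$$
with $z$ independent of $\delta$. This is impossible, since $P(B_\delta)\to0$ as $\delta\to0$.

*Step 3. Proof of the main assertion.*

Suppose there are uncountably many pairwise independent $x_\gamma$ with $f_\gamma\in\partial\varphi(x_\gamma)\cap V$. By (4.5), $f_\gamma=g_\gamma+\psi'(x_\gamma)$ with $g_\gamma\in\partial\varphi_0(x_\gamma)$. Put $k=\dim V+1$. By Step 2 and Lemma 2.2 there are $k$ indices, denoted $1,\dots,k$, for which all the $J^*g_i$ are constant on one set $A$ of positive measure.

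Choose $a_i$, not all zero, with $\sum_i a_if_i=0$. Then
$$f:=\sum_i a_i\psi'(x_i)=-\sum_i a_ig_i$$
lies in $\operatorname{span}K$, and $J^*f$ is constant on $A$. Step 1 gives $f=0$, contradicting Lemma 4.1(b).

*Step 4. Proof of (a)–(c).*

Solutions of (2.1) for pairwise independent right-hand sides are pairwise independent. So (a) follows from Lemma 2.1(a), with $V=\operatorname{Im}\Lambda^*$. Part (c) follows from the observation after (4.5).

For (b), suppose that $V\subset NA(\varphi)$ and $\dim V=2$. The unit circle of $V$ in the norm dual to $\varphi$ is the union of the closed sets $V\cap\partial\varphi(x)$, $\varphi(x)=1$. They are pairwise disjoint by strict convexity. By symmetry at least two are nonempty, and by Step 3 only countably many are. This contradicts Sierpiński's theorem that a compact connected metric space has no such partition. ∎

**Theorem 5.2** *Let the real Banach space $X$ have a countable total set of functionals and contain $c_0$. There is an equivalent strictly convex norm $\varphi$ such that any $f_i\in\partial\varphi(x_i)$, $i=1,\dots,k$, are linearly independent whenever $x_1,\dots,x_k$ are pairwise independent. Moreover:*

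*(a) for every $m$ and every surjective $\Lambda:X\to\mathbb R^m$, the set $D(\varphi,\Lambda)$ contains at most $m$ lines;*

*(b) if $X$ is separable, every pairwise independent subset of $NA(\varphi)$ is linearly independent.*

**Proof.** Choose a sequence $(e_n)$ in $X$ equivalent to the unit vector basis of $c_0$, with $\|\sum z_ne_n\|\ge11\max|z_n|$. It is bounded and weakly null, so it tends to zero uniformly on $K$. Passing to a subsequence, assume that $|f(e_n)|\le4^{-n}$ for $f\in K$. Define $J:c_0\to X$ by
$$Jz=\sum_nz_n(e_n+2^{-n}u_n).$$
Then $\|Jz\|\ge10\|z\|$. Take $\varphi_0$ from Lemma 4.2 and put $\varphi=\varphi_0+\psi$.

Let $x\neq0$, $g\in\partial\varphi_0(x)$ and $F=J^*g\in\ell_1$. In (4.3) take $h$ equal to $-F_n$ in the $n$-th coordinate and to zero elsewhere. We obtain $|F_n|\le(|z_n|+\frac12)|F_n|$. Since $z_n\to0$, the sequence $F$ has finite support.

Now let $\sum_i a_if_i=0$, where $f_i=g_i+\psi'(x_i)$ and $g_i\in\partial\varphi_0(x_i)$. Put
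$$f=\sum_i a_i\psi'(x_i)=-\sum_i a_ig_i.$$
Then $J^*f$ has finite support, so for large $n$
$$f(u_n)=-2^nf(e_n)=O(2^{-n}).$$
By (4.1), $f=0$, and by Lemma 4.1(b) all the $a_i$ vanish.

Part (a) follows from Lemma 2.1(a), since $\dim\operatorname{Im}\Lambda^*=m$. Part (b) follows from the observation after (4.5). ∎

By Lemma 2.1(c), the number $m$ in Theorem 5.2(a) cannot be lowered for any equivalent norm on any infinite-dimensional Banach space.

Theorem 5.1 applies to $L^1[0,1]$, $W^{1,1}[0,1]$ and the space of finite signed Borel measures on $[0,1]$. Theorem 5.2 applies to $C[0,1]$ and $L^\infty[0,1]$.

## 6 On a space with the point of continuity property

A Banach space has the *point of continuity property* if every nonempty bounded closed subset has a point at which its weak and norm topologies agree. This property is an isomorphic invariant and passes to closed subspaces. The spaces $c_0$ and $L^1[0,1]$ do not have it.

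Let $\mathcal T$ be the tree of finite sequences of zeros and ones, and let $\Omega=\{0,1\}^{\mathbb N}$ carry the uniform product measure $P$. We identify a node $s$ with the cylinder of its infinite extensions and write $|s|$ for its length. The James tree space $JT$ [6] is the completion of the finitely supported functions on $\mathcal T$ in the norm
$$\|a\|=\sup\Big(\sum_i\Big(\sum_{s\in I_i}a(s)\Big)^2\Big)^{1/2},$$
where the supremum is over finite families of pairwise disjoint segments $I_i$ of $\mathcal T$. Let $B$ be the closed span of the coordinate functionals in $JT^*$. It is known that $B^*=JT$ (see [8]) and that $B$ has the point of continuity property (see [3]).

**Theorem 6.1** *There are an infinite-dimensional closed subspace $X$ of $B$ and an equivalent norm $\varphi$ on $X$ such that $NA(\varphi)$ contains no three-dimensional subspace. Hence $D(\varphi,\Lambda)\ne\mathbb R^m$ for every surjective $\Lambda:X\to\mathbb R^m$ with $m\ge3$.*

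**Proof.** *Step 1. The space and the norm.*

For $a\in JT$ put $\tilde a(\omega)=\sum_{s\ni\omega}a(s)$, the sum along the branch $\omega$. This function is continuous, and $\|\tilde a\|_\infty\le\|a\|$. Let $a_n$ be the part of $a$ on the levels greater than $n$. Then $\|a_n\|\le\|a\|$ and $\|a_n\|\to0$. Branches through different nodes of level $n$ are disjoint beyond that level, so
$$\sum_{|s|=n}\max_s|\tilde a_n|^2\le\|a_n\|^2. \tag{6.1}$$
In particular, the oscillations of $\tilde a$ on cylinders satisfy
$$\sum_{|s|=n}(\operatorname{osc}_s\tilde a)^2\le4\|a_n\|^2\to0. \tag{6.2}$$

Let $x_s(a)$ be the mean of $\tilde a$ over $s$. By (6.1) and the Cauchy–Schwarz inequality, $|x_s(a_n)|\le2^{-n/2}\|a\|/P(s)$. Hence $x_s\in B$. Let $X$ be the closed span of all the $x_s$.

Every $f\in X^*$ is the restriction of some $a\in JT$ of the same norm. The function $\tilde f:=\tilde a$ has means $f(x_s)$, so $f\mapsto\tilde f$ is well defined and injective. Let $\chi_s\in X^*$ be the restriction of the unit vector at $s$. Then $\|\chi_s\|\le1$ and $\tilde\chi_s$ is the indicator of $s$; in particular $X$ is infinite-dimensional. Since $X\subset B$, we have $\chi_s(x)\to0$ as $|s|\to\infty$ for each $x\in X$.

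Put
$$r(\omega)=\sum_{n\ge1}4^{-n}\omega_n\le\tfrac13,\qquad q(f)=\|\tilde f\|_{L^2(P)},$$
$$H(f)=\max_{\omega\in\Omega}\big(|\tilde f(\omega)|+r(\omega)q(f)\big),\qquad N(f)=H(f)+\tfrac18\|f\|.$$
We have
$$q(f)^2=\sup_n2^{-n}\sum_{|s|=n}f(x_s)^2,\qquad H(f)=\sup_s\big(|f(x_s)|+q(f)\min_sr\big).$$
So $N$ is an equivalent weakly$^*$ lower semicontinuous norm on $X^*$. Let $\varphi$ be the norm on $X$ whose dual is $N$.

*Step 2. If $f\ne0$ is in $NA(\varphi)$, the set $M$ of maximum points in the definition of $H(f)$ has at least three elements.*

On $M$ we have $\tilde f\ne0$, because $rq(f)\le\|\tilde f\|_\infty/3<H(f)$. Suppose that $M$ has at most two points. For large $n$, the cylinders $s_\omega$ of level $n$ containing the points $\omega\in M$ are disjoint. On each of them $\tilde f$ has constant sign and is bounded away from zero. Put
$$v_n=\sum_{\omega\in M}\operatorname{sign}\tilde f(\omega)\,\chi_{s_\omega}.$$
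Then $\|v_n\|\le2$ and $q(v_n)\to0$, and $v_n(x)\to0$ for every $x\in X$.

Outside these cylinders the maximum of $|\tilde f|+rq(f)$ is less than $H(f)$. So for fixed $n$ and small $\delta>0$,
$$N(f-\delta v_n)\le N(f)-\delta+\delta q(v_n)+\delta/4.$$
Choose $x$ with $\varphi(x)=1$ and $f(x)=N(f)$. The left side is at least $N(f)-\delta v_n(x)$. Hence $v_n(x)\ge3/4-q(v_n)$, which is impossible for large $n$.

*Step 3. There is no three-dimensional subspace in $NA(\varphi)$.*

Suppose that linearly independent $g_0,g_1,g_2$ span such a subspace. For $t\in\mathbb R^2$ put
$$f_t=g_0+t_1g_1+t_2g_2,\qquad Q(t)=q(f_t),\qquad w(t)=H(f_t).$$
By Step 2, for each $t$ there are two maximum points at which $\tilde f_t$ has the same sign. So there are a sign $\sigma$ and distinct cylinders $U,U'$ of the same level such that
$$\max_U\big(\sigma\tilde f_t+rQ(t)\big)=\max_{U'}\big(\sigma\tilde f_t+rQ(t)\big)=w(t). \tag{6.3}$$
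For fixed $\sigma,U,U'$ the set of such $t$ is closed. By Baire's theorem one choice works on a closed disc $\Delta$ of positive radius. Changing the signs of all the $g_i$ if necessary, assume that $\sigma=1$.

The values of $r$ on $U$ and on $U'$ lie in disjoint closed intervals. We may therefore assume that
$$\max_Ur+\eta\le r_0:=\min_{U'}r$$
for some $\eta>0$. By (6.3), the function
$$w(t)-r_0Q(t)=\max_{U'}\big(\tilde f_t+(r-r_0)Q(t)\big)$$
is convex on $\Delta$.

Since $\tilde g_0,\tilde g_1,\tilde g_2$ are linearly independent in $L^2(P)$, the function $Q$ is smooth with positive definite Hessian. So there are $c,C>0$ such that on $\Delta$
$$|\nabla Q|\le C,\qquad\langle\nabla Q(t)-\nabla Q(t'),t-t'\rangle\ge c|t-t'|^2.$$

Let $\Delta_0$ be the set of interior points of $\Delta$ at which the convex function $w$ is differentiable. It has full measure in $\Delta$. For $t\in\Delta_0$ choose a maximum point $\omega_t\in U$ in (6.3), and write $r_t=r(\omega_t)$ and $G=(\tilde g_1,\tilde g_2)$. The function $t'\mapsto\tilde f_{t'}(\omega_t)+r_tQ(t')$ touches $w$ from below at $t$. Therefore
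$$\nabla w(t)=G(\omega_t)+r_t\nabla Q(t).$$
Monotonicity of $\nabla(w-r_0Q)$ gives, for $t,t'\in\Delta_0$,
$$\big\langle G(\omega_t)-G(\omega_{t'})+(r_t-r_{t'})\nabla Q(t'),\,t-t'\big\rangle\ge(r_0-r_t)\big\langle\nabla Q(t)-\nabla Q(t'),\,t-t'\big\rangle.$$
Since $r_0-r_t\ge\eta$, it follows that
$$\eta c\,|t-t'|\le|G(\omega_t)-G(\omega_{t'})|+C|r_t-r_{t'}|.$$

Thus for $|s|=n$ the set $\{t\in\Delta_0:\omega_t\in s\}$ has diameter at most
$$(\eta c)^{-1}\big(\operatorname{osc}_s\tilde g_1+\operatorname{osc}_s\tilde g_2+C4^{-n}\big).$$
These $2^n$ sets cover $\Delta_0$. By (6.2), the sum of their squared diameters tends to zero. So $\Delta_0$ has area zero, a contradiction. The last assertion of the theorem follows from Lemma 2.1(b). ∎

These theorems do not characterize the spaces in which such norms exist. We do not know whether every separable space without the Radon–Nikodým property has an equivalent norm with no proximinal subspace of codimension two. We also do not know whether countably many lines can be replaced by finitely many for some norm on $L^1$, or three by two in Theorem 6.1.

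## References

1. Bishop E., Phelps R.R.: *A proof that every Banach space is subreflexive*, Bull. Amer. Math. Soc. **67**, 97–98 (1961).
2. Debs G., Godefroy G., Saint Raymond J.: *Topological properties of the set of norm-attaining linear functionals*, Canad. J. Math. **47**, 318–329 (1995).
3. Edgar G.A., Wheeler R.F.: *Topological properties of Banach spaces*, Pacific J. Math. **115**, 317–350 (1984).
4. Garnett J.B.: *Bounded Analytic Functions*, Academic Press, New York (1981).
5. Godefroy G.: *The Banach space $c_0$*, Extracta Math. **16**, 1–25 (2001).
6. James R.C.: *A separable somewhat reflexive Banach space with nonseparable dual*, Bull. Amer. Math. Soc. **80**, 738–743 (1974).
7. Kadets V., López G., Martín M., Werner D.: *Equivalent norms with an extremely nonlineable set of norm attaining functionals*, J. Inst. Math. Jussieu **19**, 259–279 (2020); arXiv:1709.01756.
8. Lindenstrauss J., Stegall C.: *Examples of separable spaces which do not contain $\ell_1$ and whose duals are non-separable*, Studia Math. **54**, 81–105 (1975).
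9. Martín M.: *A Banach space whose set of norm-attaining functionals is algebraically trivial*, J. Funct. Anal. **288** (2025).
10. Read C.J.: *Banach spaces with no proximinal subspaces of codimension 2*, Israel J. Math. **223**, 493–504 (2018).
11. Rmoutil M.: *Norm-attaining functionals need not contain 2-dimensional subspaces*, J. Funct. Anal. **272**, 918–928 (2017).
12. Sadygov M.A.: *Necessary conditions of the extremum in nondifferentiable programming problems*, Trans. Natl. Acad. Sci. Azerb. Ser. Phys.-Tech. Math. Sci., Issue Mathematics (2018).
13. Singer I.: *The Theory of Best Approximation and Functional Analysis*, SIAM, Philadelphia (1974).
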